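\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{The covariance spectrum of a linear process and the fit\\ of an MA($q$) model without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the eigenvalue distribution of the $N\times N$ covariance matrix of a stationary linear process can be estimated from one path of length $N$, uniformly over all processes with bounded variance, although the matrix itself cannot. For bounded spectral densities, the minimax rate in Wasserstein distance is $1/\log N$. If the density is also bounded away from zero, we obtain uniformly consistent estimators of the log-determinant and of the Kullback--Leibler distance to MA($q$) models of any order $q=o(N)$. No smoothness of the density and no decay of the autocovariances is assumed. For bivariate series, uniformly consistent estimation is impossible.
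\end{abstract}

\section{Introduction}

A moving average model is usually an approximation, and one would like to know how good it is. Information criteria compare models with each other, but leave their distance to the truth undetermined. For $N$ observations with covariance matrix $\Gamma_N$, the missing term is $\log\det\Gamma_N$ in the Gaussian Kullback--Leibler distance and $\tr\Gamma_N^2$ in the Frobenius distance. Both are functionals of the eigenvalue distribution
\[
 \mu_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i(\Gamma_N)}.
\]
\citet{DK} recently introduced a coefficient of determination $R_q^2$ for the MA($q$) fit, the share of the squared $L^2$-norm of the spectral density that is due to the lags up to $q$. They estimate this norm from products of adjacent periodogram ordinates, and use it to select the smallest adequate order. The logarithmic counterpart of the norm is classically estimated from the log-periodogram \citep{DJ,HN}. For $\mu_N$ itself, \citet{BBS} prove that the sample autocovariance matrix has the wrong limiting spectrum, and that banding repairs this when the autocovariances are summable. Minimax rates for $\Gamma_N$ are known on smoothness classes \citep{CRZ,KK}.

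All these results require the dependence at lags comparable to $N$ to be negligible. Their errors are therefore controlled by an assumption on the far autocovariances, which are part of what a measure of MA($q$) fit should assess. Without structural assumptions, the spectrum of a covariance matrix can be estimated from independent copies of the data vector \citep{ElK,KV}. The guarantees in these papers, however, need a number of copies that grows almost in proportion to the dimension.

We prove that under stationarity one copy is enough, whatever the dependence. The distribution $\mu_N$ can be estimated uniformly over all linear processes with bounded variance, and we determine the minimax rate for bounded spectral densities. This yields coefficients of determination and order estimators whose error bounds do not involve the memory of the process. The main tool is the Fej\'er--Riesz theorem, the fact that makes every nonnegative trigonometric polynomial an MA spectral density. It turns a positive combination of spectral windows into a single data taper, and so reveals joint Laplace transforms that would otherwise call for independent replications. Section~\ref{sec2} contains the results, and the appendix contains the proofs.

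\section{Main results}\label{sec2}

We observe $X=(X_1,\dots,X_N)^\top$ from the real process
\[
 X_t=\sum_{j\in\Z}\psi_j\varepsilon_{t-j},\qquad \sum_{j\in\Z}\psi_j^2<\infty,
\]
where the $\varepsilon_t$ are i.i.d.\ with mean zero, variance one and $\E\varepsilon_0^4\le\kappa$, for a fixed $\kappa\ge3$. Integrals over $\T=\mathbb R/2\pi\Z$ refer to the uniform \emph{probability} measure. With $\Psi(\omega)=\sum_j\psi_je^{-ij\omega}$ and the spectral density $f=|\Psi|^2$, we have
\[
 \gamma_h=\E(X_0X_h)=\int_\T e^{ih\omega}f(\omega)\dd\omega,\qquad \Gamma_N=T_N(f):=(\gamma_{s-t})_{s,t=1}^N .
\]
Let $\mathcal P$ be the class of all these processes with $\gamma_0\le1$. For $m\in[0,1)$, let $\mathcal P_m$ be the subclass with $m\le f\le1$. Any other known upper bound reduces to $1$ by scaling. By the Yule--Walker equations, every positive definite Toeplitz matrix with diagonal at most one occurs in $\mathcal P$. Positive constants $c,C$ depend only on $\kappa$ and $m$ unless stated otherwise, and all bounds are claimed for $N\ge C$. We write $\omega_j=2\pi j/N$.

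The matrix $\Gamma_N$ cannot be estimated on these classes: every estimator satisfies $\sup_{\mathcal P_m}N^{-1}\E\|\hat\Gamma-\Gamma_N\|_F^2\ge c$ (see Section~\ref{secLB}). The usual substitutes for its eigenvalues fail as well.

\begin{example}
Let $N=3h$ and $X_t=(\varepsilon_t+\varepsilon_{t-h})/2$. Then $\Gamma_N$ splits into $h$ equal $3\times3$ blocks, and $\mu_N$ is uniform on $\{1/2,\,1/2\pm\sqrt2/4\}$. The autocovariances at lags below $h$ are those of a white noise, the values of $f$ follow an arcsine law, and the expected periodogram at the $\omega_j$ takes the values $1/3$ and $5/6$. Thus $\mu_N$ is not recovered by banding, by Szeg\H o's approximation, or by deconvolving the periodogram ordinates.
\end{example}

\subsection{Estimating the eigenvalue distribution}

Let $W_1(\mu,\nu)$ be the supremum of $|\int\phi\dd\mu-\int\phi\dd\nu|$ over $1$-Lipschitz functions $\phi$. It equals the $L^1$-distance of the distribution functions. The additional restriction $|\phi|\le1$ gives the metric $d_{BL}$ of weak convergence.

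\begin{theorem}\label{thm1}
\textup{(a)} There are estimators $\hat\mu_N=\hat\mu_N(X_1,\dots,X_N)$ such that
\[
 \lim_{N\to\infty}\ \sup_{\mathcal P}\ \E d_{BL}(\hat\mu_N,\mu_N)=0 .
\]
\textup{(b)} For every $m\in[0,1)$,
\[
 \frac{c}{\log N}\ \le\ \inf_{\hat\mu_N}\ \sup_{\mathcal P_m}\ \E W_1(\hat\mu_N,\mu_N)\ \le\ \frac{C}{\log N}.
\]
\end{theorem}

The lower bound already holds for Gaussian data with circulant $\Gamma_N$, whose eigenvectors are known. Not knowing the eigenvectors of a Toeplitz matrix therefore costs only a constant factor.

We describe the statistic behind the theorem. Let $\mathcal T$ be the space of complex trigonometric polynomials of degree less than $N$, and let $\mathcal T_+$ be the cone of its nonnegative elements. For $H\in\mathcal T$, put
\[
 f_H(\lambda)=\int_\T f(\lambda+\omega)H(\omega)\dd\omega .
\]
By the Fej\'er--Riesz theorem \citep[Section~1.12]{GS}, each $K\in\mathcal T_+$ equals $|A|^2$ for some $A(\omega)=\sum_{t=1}^Na_te^{it\omega}$. We fix such a factor and define
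\[
 Z_K(\lambda)=\sum_{t=1}^Na_tX_te^{-it\lambda},\qquad \hat L(K)=\int_\T\cos\big(2\re Z_K(\lambda)\big)\dd\lambda .
\]
Then $\E|Z_K(\lambda)|^2=f_K(\lambda)$ exactly. If $K$ is concentrated on a small set, $\hat L(K)$ is close to
\[
 L(K)=\int_\T e^{-f_K(\lambda)}\dd\lambda ,
\]
however rough $f$ is. Since we may take $K=t_1K_1+\dots+t_dK_d$ with $t_i\ge0$, we obtain the Laplace transform of the \emph{joint} law of $f_{K_1}(\lambda),\dots,f_{K_d}(\lambda)$ for uniform $\lambda$. These joint laws determine $\mu_N$. For the sharp rate, we combine this with Sylvester's law of inertia, which lets us taper $\Gamma_N-xI$ without changing its number of negative eigenvalues.

\begin{remark}
The Fej\'er--Riesz duality between Toeplitz matrices and $\mathcal T_+$ is classical; see \citet{CvS} for a modern account. Recovering a spectrum by polynomial approximation, and matching moments on Chebyshev nodes, follow \citet{KV}; see \citet{WY} for mixture models. Identity \eqref{average} below is a case of spectral averaging \citep{BS}, which \citet{SV} applied to random Toeplitz matrices.
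\end{remark}

\subsection{The fit of an MA($q$) model}

Let $m\in(0,1)$, and let $\mathcal M_q$ be the set of MA($q$) spectral densities with values in $[m,1]$. With $\ell_N=N^{-1}\log\det\Gamma_N$, define
\[
 \Delta_{q,N}=\min_{g\in\mathcal M_q}\frac1N\Big\{\tr\big(T_N(g)^{-1}\Gamma_N\big)+\log\det T_N(g)\Big\}-1-\ell_N,\qquad \rho^2_{q,N}=e^{-\Delta_{q,N}} .
\]
For Gaussian data, $N\Delta_{q,N}/2$ is the Kullback--Leibler distance from the law of the whole sample to the model. Hence $\rho^2_{q,N}\in(0,1]$ is a likelihood based coefficient of determination, on the scale used by \citet{Kent}. It equals one exactly when the model contains $\Gamma_N$. Given an estimator $\hat\ell_N$, we use the maximized Gaussian likelihood and set
\[
 \hat\Delta_q=\min_{g\in\mathcal M_q}\frac1N\Big\{X^\top T_N(g)^{-1}X+\log\det T_N(g)\Big\}-1-\hat\ell_N,\qquad \hat\rho^2_q=e^{-\max(\hat\Delta_q,0)} .
\]

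\begin{theorem}\label{thm2}
Let $m\in(0,1)$. There is an estimator $\hat\ell_N$ such that, with $\delta_N=N^{-c/\log\log N}$,
\begin{equation}\label{logdet}
 \sup_{\mathcal P_m}\E|\hat\ell_N-\ell_N|\le C\delta_N .
\end{equation}
Moreover, for all integers $1\le Q\le N/2$,
\begin{equation}\label{fit}
 \sup_{\mathcal P_m}\E\max_{q\le Q}|\hat\rho_q^2-\rho^2_{q,N}|\le C\delta_{N,Q},\qquad \delta_{N,Q}=\delta_N+\Big(\frac QN\log\frac NQ\Big)^{1/2}.
\end{equation}
\end{theorem}

The rate $\delta_N$ is faster than every power of $1/\log N$. We do not know whether it is optimal.

The finite-sample version of the coefficient of \citet{DK} is the share of $\|\Gamma_N\|_F^2$ that lies in the band of width $q$,
\[
 R^2_{q,N}=\frac{\sum_{|h|\le q}(1-|h|/N)\gamma_h^2}{M_{2,N}},\qquad\text{where } M_{k,N}=\frac1N\tr\Gamma_N^k .
\]
For a fixed nonzero $f\in L^2$, it converges to $R^2_q$. Here the parametric rate is attained.

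\begin{theorem}\label{thm3}
Let $k\ge2$, and restrict $\mathcal P_0$ to innovations with $\E\varepsilon_0^{4k}\le\kappa'$. On this class there are estimators with
\[
 \E|\hat M_k-M_{k,N}|\le\frac{C}{\sqrt N},\qquad \gamma_0^2\,\E|\hat R_q^2-R^2_{q,N}|\le C\Big(\frac1{\sqrt N}+\frac qN\Big)\quad(0\le q<N,\ \gamma_0>0),
\]
where $C$ depends only on $k$ and $\kappa'$.
\end{theorem}

\subsection{Order estimation}

Following \citet{DK}, we look for the smallest order that reaches a prescribed quality $\nu$. With $\epsilon=\delta_{N,Q}^{1/2}$ and $\min\emptyset=\infty$, let
\[
 q^*_\nu=\min\{q\le Q:\rho^2_{q,N}\ge\nu\},\qquad \hat q_\nu=\min\{q\le Q:\hat\rho^2_q\ge\nu+\epsilon\}.
\]
Note that $\epsilon\to0$ whenever $Q=o(N)$. By \eqref{fit} and Markov's inequality, all $\hat\rho_q^2$ are within $\epsilon$ of their targets with probability at least $1-C\epsilon$. This gives the following statement.

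\begin{corollary}
For $m\in(0,1)$ and $1\le Q\le N/2$,
\[
 \inf_{\mathcal P_m}\mathbb P\big(q^*_\nu\le\hat q_\nu\le q^*_{\nu+2\epsilon}\ \text{ for all }\nu\in(0,1)\big)\ge1-C\epsilon .
\]
\end{corollary}

\subsection{Bivariate series}

Under smoothness assumptions, working with a univariate series is a matter of convenience. Here it is essential. For a bivariate series, let $\mu_N$ be the eigenvalue distribution of the $2N\times2N$ covariance matrix of the sample.

\begin{proposition}\label{prop}
Let $m\in(0,1)$, and consider the centered stationary Gaussian processes in $\mathbb R^2$ whose spectral density satisfies $mI\le f\le I$. The minimax risks for $\mu_N$ in $d_{BL}$, and for $\int\log x\dd\mu_N$ and $\int x^2\dd\mu_N$ in absolute error, are bounded away from zero as $N\to\infty$.
\end{proposition}

\appendix
\section{Appendix}

\subsection{Auxiliary results}

Below, the \emph{error} of an estimator is its mean absolute error, uniformly over the class in question. For $\omega\in\T$, $|\omega|$ is the distance to zero. For $n\in\Z_N$, we put $\langle n\rangle=1+\operatorname{dist}(n,N\Z)$.

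Let $K=|A|^2\in\mathcal T_+$ and $Z=Z_K$. Then
\begin{gather}
 Z(\lambda)=\sum_{s\in\Z}b_s(\lambda)\varepsilon_s,\qquad b_s(\lambda)=\int_\T A(\omega-\lambda)\Psi(\omega)e^{-is\omega}\dd\omega,\label{coef}\\
 \begin{aligned}
 \E Z(\lambda)\overline{Z(\lambda')}&=\int_\T A(\omega-\lambda)\overline{A(\omega-\lambda')}f(\omega)\dd\omega,\\
 \E Z(\lambda)Z(\lambda')&=\int_\T A(\omega-\lambda)A(-\omega-\lambda')f(\omega)\dd\omega .
 \end{aligned}\label{cov}
\end{gather}

\begin{lemma}\label{lem1}
Let $\eta=\int_\T|A|$, $w=\max(1,\int_\T K)$ and $p(\lambda)=\E Z(\lambda)^2$. On $\mathcal P$,
\[
 \E|\hat L(K)-L(K)|\le C(w\eta)^{1/4}+\int_\T\min(1,|p|).
\]
On $\mathcal P_0$, we have $\int_\T|p|\le\eta^2$, and the last term may be omitted.
\end{lemma}

\begin{proof}
The left-hand side is at most $2$, so we may assume $w\eta\le1$. Comparing characteristic functions factor by factor gives, for real $(y_s)\in\ell^2$,
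\begin{equation}\label{lind}
 \Big|\E e^{i\sum_sy_s\varepsilon_s}-e^{-\sum_sy_s^2/2}\Big|\le C\min\Big(1,\sum_s|y_s|^3\Big).
\end{equation}
Put $r(\lambda)=\min(1,\sum_s|b_s(\lambda)|^3)$. Then $r\le(f_K\sup_s|b_s|)^{1/2}$. We have $\int_\T f_K\le w$, and $\int_\T\sup_s|b_s|\le\eta\int_\T|\Psi|\le\eta$ by \eqref{coef}. Hence $\int_\T r\le(w\eta)^{1/2}$.

The variable $Y(\lambda)=2\re Z(\lambda)$ has variance $2f_K(\lambda)+2\re p(\lambda)$. Thus \eqref{lind} yields
\[
 |\E\cos Y-e^{-f_K}|\le Cr+\min(1,|p|),
\]
which bounds the bias. Next, apply \eqref{lind} to $Y(\lambda)\pm Y(\lambda')$. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
\[
 \big|\Cov(\cos Y(\lambda),\cos Y(\lambda'))\big|\le|\Cov(Y(\lambda),Y(\lambda'))|+Cr(\lambda)+Cr(\lambda').
\]
By \eqref{cov}, the first term on the right has double integral at most $4\eta^2$. As $\eta\le w\eta\le1$, we get $\Var\hat L(K)\le C(w\eta)^{1/2}$. Finally, if $f\le1$, then
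\[
 \int_\T|p|\le\int_\T\int_\T|A(\omega-\lambda)||A(-\omega-\lambda)|\dd\omega\dd\lambda=\eta^2.\qedhere
\]
\end{proof}

Write $\|K\|_{2/3}=(\int_\T K^{2/3})^{3/2}$. We say that $H\in\mathcal T$ has \emph{type} $(\beta,\tau)$ if $|H|\le\beta K$ for some $K\in\mathcal T_+$ with $\int_\T K\le1$ and $\|K\|_{2/3}\le\tau$.

\begin{lemma}\label{lem2}
Let $H_i$ have type $(\beta_i,\tau_i)$ for $i=1,\dots,k$. Put $\tau=\max_i\tau_i$ and $S=\int_\T\prod_{i}f_{H_i}$.

\textup{(a)} On $\mathcal P_0$, $S$ has an estimator with error at most $C^k\tau^{c_0}\prod_i\beta_i$, where $c_0\in(0,1)$ is an absolute constant. The same holds with $f-x$ in place of $f$ for each $x\in[0,1]$, with an estimator that is a polynomial in $x$.

\textup{(b)} If also $\E\varepsilon_0^{4k}\le\kappa'$, then $S$ has an estimator with error at most $C(k,\kappa')\,\tau\prod_i\beta_i$.
\end{lemma}

\begin{proof}
We may assume $\beta_i=1$, so that $|H_i|\le K_i$. The claim about $f-x$ follows from the one about $f$ by expanding $\prod_i(f_{H_i}-x\int_\T H_i)$.

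\medskip\noindent{\it Step 1: reduction to one kernel.} Write $\re H_i=(K_i+\re H_i)/2-(K_i-\re H_i)/2$, and treat the imaginary part in the same way. At the cost of a factor $4^k$, we may thus assume $0\le H_i\le K_i$. By polarization,
\[
 \prod_{i=1}^kf_{H_i}=\frac{k^k}{k!}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}f_{K_I}^k,\qquad K_I=\frac1k\sum_{i\in I}H_i\in\mathcal T_+ .
\]
The absolute values of the coefficients sum to at most $(2e)^k$. Moreover, $\int_\T K_I\le1$, and $\|K_I\|_{2/3}\le k^{1/2}\tau$ because $x^{2/3}$ is subadditive. It is therefore enough to treat $S=\int_\T f_K^k$, where $\int_\T K\le1$ and $\tau=\|K\|_{2/3}\in(0,1]$. In this case $0\le f_K\le1$ and $\eta\le\|A\|_{4/3}=\tau^{1/2}$.

\medskip\noindent{\it Step 2: proof of \textup{(a)}.} For $y\in[0,1]$, put $z=1-e^{-y}\in[0,2/3]$. Then $y^k=(-\log(1-z))^k=\sum_nc_nz^n$ with $c_n\ge0$. Evaluating the series at $z=3/4$ shows that $c_n\le2^k(4/3)^n$. Truncating at $n=J$ and expanding the powers of $z$, we obtain
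\[
 \sup_{y\in[0,1]}\Big|y^k-\sum_{j=0}^Jd_je^{-jy}\Big|\le C2^k(8/9)^J,\qquad\sum_{j=0}^J|d_j|\le C2^k3^J .
\]
By Lemma~\ref{lem1}, $\hat L(jK)$ has error at most $Cj\tau^{1/8}$. Hence $\sum_jd_j\hat L(jK)$ estimates $S$ with error at most $C2^k\{(8/9)^J+4^J\tau^{1/8}\}$. Choose the largest $J$ with $4^J\le\tau^{-1/16}$.

\medskip\noindent{\it Step 3: proof of \textup{(b)}.} Take $\hat S=\int_\T|Z|^{2k}/k!$, and let constants depend on $k$ and $\kappa'$. The Hausdorff--Young inequality, \eqref{coef} and $|\Psi|\le1$ give
\[
 \sum_t|a_t|^4\le\tau^2,\qquad\sum_s|b_s(\lambda)|^4\le\tau^2 .
\]
Expand $\E|Z(\lambda)|^{2k}$ and $\E|Z(\lambda)Z(\lambda')|^{2k}$ into cumulants. A joint cumulant of order $n\ge2$ is bounded by $C\sum_sv_s^n$, where $v_s=|b_s(\lambda)|+|b_s(\lambda')|$ and $\sum_sv_s^2\le4$. A partition without singletons that is not a pairing has a block of size at least four, or two blocks of size three. Since $(\sum v_s^3)^2\le4\sum v_s^4$, it contributes $O(\tau^2)$.

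In $\E|Z(\lambda)|^{2k}$, exactly $k!$ pairings give $f_K^k$, and the others contain a factor $p$ or $\bar p$. So the bias is $O(\tau^2+\eta^2)=O(\tau)$. In the covariance, each remaining pairing has an even, positive number of pairs that join $\lambda$ to $\lambda'$. By Parseval's identity, the squared modulus of either expression in \eqref{cov} has double integral
\[
 \sum_{s,t}|a_s|^2|a_t|^2\gamma_{s-t}^2\le\sum_t|a_t|^4\sum_h\gamma_h^2\le\tau^2 .
\]
Thus $\Var\hat S=O(\tau^2)$.
\end{proof}

The type of a kernel is found as follows. The Fej\'er kernel $\Phi_N(\omega)=N^{-1}|\sum_{t=1}^Ne^{it\omega}|^2$ has integral one, is at least $cN$ for $|\omega|\le\pi/N$, and is at most $CN(1+N|\omega|)^{-2}$. In particular, $\|\Phi_N\|_{2/3}\le CN^{-1/2}$. For $H\in\mathcal T$, let $\alpha_n=N^{-1}\sup_{|\omega-\omega_n|\le\pi/N}|H(\omega)|$. The choice $K=\beta^{-1}\sum_{n\in\Z_N}\alpha_n\Phi_N(\cdot-\omega_n)$ shows that
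\begin{equation}\label{type}
 \sum_n\alpha_n\le\beta,\quad\Big(\sum_n\alpha_n^{2/3}\Big)^{3/2}\le\sigma\quad\Longrightarrow\quad H\text{ has type }\Big(C\beta,\frac{C\sigma}{\beta\sqrt N}\Big).
\end{equation}

Finally, we express traces through the functions $f_H$. Let $v_\omega=N^{-1/2}(e^{it\omega})_{t=1}^N$. For a real diagonal matrix $U=\operatorname{diag}(u_1,\dots,u_N)$, put
\[
 D(\omega)=\frac1{\sqrt N}\sum_{t=1}^Nu_te^{it\omega},\qquad H_{jl}(\omega)=D(\omega-\omega_j)\overline{D(\omega-\omega_l)}\in\mathcal T .
\]
For each $\lambda$, the vectors $v_{\lambda+\omega_j}$, $j\in\Z_N$, form an orthonormal basis. In this basis, $UT_N(g)U$ has the entries $g_{H_{jl}}(\lambda)$, for any integrable $g$. Shifting both indices by $n$ amounts to shifting $\lambda$ by $\omega_n$. Computing the trace in this basis and integrating over $\lambda$ therefore gives
\begin{equation}\label{cycle}
 \frac1N\tr\big(UT_N(g)U\big)^k=\sum_{j_1,\dots,j_{k-1}\in\Z_N}\int_\T\prod_{i=1}^kg_{H_{j_{i-1}j_i}},\qquad j_0=j_k=0 .
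\end{equation}

\subsection{Proof of Theorem \ref{thm1}(a)}

Take $U=I$, fix $d\ge1$, and let $N\ge2d$. The matrix $G(\lambda)=(f_{H_{jl}}(\lambda))_{j,l=1}^d$ is positive semidefinite, and $\int_\T\tr G=d\gamma_0\le d$. Let $\phi$ be $1$-Lipschitz with $|\phi|\le1$.

\medskip\noindent{\it Step 1.} We show that
\begin{equation}\label{local}
 \Big|\int\phi\dd\mu_N-\frac1d\int_\T\tr\phi(G(\lambda))\dd\lambda\Big|\le C\Big(\frac1{\sqrt d}+\frac dN\Big).
\end{equation}
Split the basis $(v_{\lambda+\omega_j})_{j=1}^N$ into consecutive blocks of length $d$ and at most one shorter block. Let $\mathcal C_\lambda$ be the map that deletes the entries of a matrix outside the diagonal blocks. It is a contraction for the trace norm $\|\cdot\|_1$ \citep[Chapter~IV]{Bh}.

Given $\omega$, let $\omega_j$ be the Fourier frequency nearest to $\omega-\lambda$. Let $\Pi$ be the projection onto the block containing $j$, and let $s\ge1$ be the cyclic distance from $j$ to the complement of this block. Since $|v_{\lambda+\omega_l}^*v_\omega|^2=\Phi_N(\omega-\lambda-\omega_l)/N\le C\langle l-j\rangle^{-2}$,
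\[
 \|v_\omega v_\omega^*-\mathcal C_\lambda(v_\omega v_\omega^*)\|_1\le2\|v_\omega v_\omega^*-\Pi v_\omega v_\omega^*\Pi\|_1\le4\|v_\omega-\Pi v_\omega\|\le Cs^{-1/2}.
\]
For uniform $\lambda$, the index $j$ is uniform on $\Z_N$, so $s^{-1/2}$ has mean at most $Cd^{-1/2}$. From $\Gamma_N=N\int_\T v_\omega v_\omega^*f(\omega)\dd\omega$ we conclude that
\[
 \int_\T\|\Gamma_N-\mathcal C_\lambda\Gamma_N\|_1\dd\lambda\le CNd^{-1/2}.
\]
By Lidskii's inequality, $|\tr\phi(B)-\tr\phi(B')|\le\|B-B'\|_1$ for Hermitian $B,B'$ \citep[Section~III.4]{Bh}. The complete blocks of $\mathcal C_\lambda\Gamma_N$ are the matrices $G(\lambda+\omega_{nd})$, $0\le n<\lfloor N/d\rfloor$. This proves \eqref{local}.

\medskip\noindent{\it Step 2.} Fix a positive definite $d\times d$ matrix $\Lambda$, and let constants in this step depend on it. We have $\tr(\Lambda G(\lambda))=f_K(\lambda)$ for $K=\sum_{j,l}\Lambda_{lj}H_{jl}\in\mathcal T_+$. Here $\int_\T K=\tr\Lambda$ and $|A(\omega)|\le C\sqrt N(1+N|\omega|)^{-1}$, so $\eta\le CN^{-1/2}\log N$.

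At least one of $|\omega-\lambda|$ and $|\omega+\lambda|$ is at least $|\sin\lambda|$. Hence \eqref{cov} gives $\int_\T|\sin\lambda|\,|p(\lambda)|\dd\lambda\le C\eta/\sqrt N$. Treating the set $\{|\sin\lambda|\le N^{-1/2}\}$ separately, we get $\int_\T\min(1,|p|)\le C(N^{-1/2}+\eta)$. By Lemma~\ref{lem1}, $\hat L(K)$ estimates $\int_\T e^{-\tr(\Lambda G)}$ with an error that tends to zero uniformly on $\mathcal P$.

\medskip\noindent{\it Step 3.} Let $\epsilon>0$ and fix $d\ge\epsilon^{-2}$. On the cone of positive semidefinite $d\times d$ matrices, the function
\[
 \chi(G)=d^{-1}\tr\phi(G)\,e^{-\epsilon\tr(G)/d}
\]
is continuous and vanishes at infinity. Also, $\int_\T|\chi(G)-d^{-1}\tr\phi(G)|\le\epsilon$. The functions $e^{-\tr(\Lambda G)}$ with $\Lambda$ positive definite vanish at infinity, have no zeros, separate points, and span an algebra. By the Stone--Weierstrass theorem, a finite linear combination of them is uniformly within $\epsilon$ of $\chi$. This combination depends neither on $N$ nor on the process. Steps 1 and 2 now give an estimator of $\int\phi\dd\mu_N$ with error at most $C\epsilon+o(1)$ on $\mathcal P$.

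The probability measures on $[0,\infty)$ with mean at most one form a $d_{BL}$-compact set containing $\mu_N$. By Markov's inequality and the Arzel\`a--Ascoli theorem, there are finitely many functions $\phi_i$ as above such that $d_{BL}(\mu,\nu)\le\epsilon+\max_i|\int\phi_i\dd(\mu-\nu)|$ on this set. From a finite $\epsilon$-net, choose the measure whose integrals of the $\phi_i$ are closest to their estimates in the maximum norm. Its risk is at most $C\epsilon+o(1)$, since the terms $C\epsilon$ above are deterministic. As $\epsilon$ is arbitrary, the minimax risk tends to zero.\hfill\qed

\subsection{Proof of the upper bound in Theorem \ref{thm1}(b)}

It suffices to consider $\mathcal P_0$. We use the taper
\[
 u_t=\big(\min(t,N+1-t)/N\big)^{1/4},
\]
and put $V=U^{-2}$ and $B_x=U(\Gamma_N-xI)U=UT_N(f-x)U$. Then $\tr V\le CN$, and the eigenvalues of $B_x$ lie in $[-1,1]$ for $x\in[0,1]$.

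\medskip\noindent{\it Step 1: the moments of $B_x$.} We claim that
\begin{equation}\label{decay}
 |D(\omega)|\le C\sqrt N(1+N|\omega|)^{-5/4}.
\end{equation}
This is clear for $|\omega|\le1/N$. Otherwise, set $u_0=u_{N+1}=0$ and write
\[
 (1-e^{i\omega})\sqrt ND(\omega)=\sum_{t=1}^{N+1}(u_t-u_{t-1})e^{it\omega}.
\]
The nonzero differences form two runs. Up to sign and direction, each run is the decreasing sequence $N^{-1/4}(t^{1/4}-(t-1)^{1/4})\le N^{-1/4}t^{-3/4}$. Its terms with $t\le1/|\omega|$ contribute $O((N|\omega|)^{-1/4})$, and by Abel summation so do the others. This proves \eqref{decay}.

For $H_{jl}$, with $r=\langle j-l\rangle$, it follows that
\[
 \alpha_n\le C\langle n-j\rangle^{-5/4}\langle n-l\rangle^{-5/4}\le Cr^{-5/4}\big(\langle n-j\rangle^{-5/4}+\langle n-l\rangle^{-5/4}\big).
\]
As $\sum_n\langle n\rangle^{-5/6}\le CN^{1/6}$, \eqref{type} shows that $H_{jl}$ has type $(Cr^{-5/4},CN^{-1/4})$. We apply Lemma~\ref{lem2}(a) to each term of \eqref{cycle} and use $\sum_n\langle n\rangle^{-5/4}\le C$. For every $k\ge1$, this gives an estimator of $N^{-1}\tr B_x^k$ that is a polynomial in $x$ and has error at most $C^kN^{-c_0/4}$ for each $x\in[0,1]$.

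\medskip\noindent{\it Step 2: inertia.} Since $B_x-yI=U(\Gamma_N-yV-xI)U$, Sylvester's law of inertia gives
\begin{equation}\label{inertia}
 \#\{i:\lambda_i(B_x)\le y\}=\#\{i:\lambda_i(\Gamma_N-yV)\le x\},\qquad x,y\in\mathbb R .
\end{equation}
For $y=0$, this says that the distribution function of $\mu_N$ is $F_N(x)=N^{-1}\tr\mathbf 1_{(-\infty,0]}(B_x)$. For $y<y'$, subtracting two instances of \eqref{inertia} and integrating gives
\[
 \int_{\mathbb R}\#\{i:y<\lambda_i(B_x)\le y'\}\dd x=\tr(\Gamma_N-yV)-\tr(\Gamma_N-y'V)=(y'-y)\tr V .
\]
Consequently, for every Borel function $g\ge0$,
\begin{equation}\label{average}
 \int_{\mathbb R}\tr g(B_x)\dd x=\tr V\int_{\mathbb R}g(y)\dd y .
\end{equation}

\medskip\noindent{\it Step 3: the estimator.} The Jackson kernel of degree at most $k$ is an even, nonnegative trigonometric polynomial with integral one and first absolute moment $O(1/k)$. Its convolution with $\theta\mapsto\mathbf 1\{\cos\theta\le0\}$ has the form $P(\cos\theta)$, where $P$ is a polynomial of degree at most $k$ with
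\[
 0\le P\le1\ \text{ on }[-1,1],\qquad\int_{-1}^1|P(y)-\mathbf 1\{y\le0\}|\dd y\le C/k .
\]
Expanding $P$ in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C3^k$. By \eqref{average} and $\tr V\le CN$,
\[
 \int_0^1|F_N(x)-N^{-1}\tr P(B_x)|\dd x\le C/k .
\]
Let $\hat F(x)$ be obtained from $N^{-1}\tr P(B_x)$ by inserting the estimators of Step 1. Then
\[
 \E\int_0^1|\hat F(x)-F_N(x)|\dd x\le C/k+C^kN^{-c_0/4}.
\]
This is $O(1/\log N)$ for $k=\lfloor c\log N\rfloor$ with $c$ small. From a finite $1/N$-net of the probability measures on $[0,1]$, choose $\hat\mu_N$ with distribution function closest to $\hat F$ in $L^1[0,1]$. Then $W_1(\hat\mu_N,\mu_N)\le2\int_0^1|\hat F-F_N|+1/N$.\hfill\qed

\subsection{Proofs of the lower bound in Theorem \ref{thm1}(b) and of Proposition \ref{prop}}\label{secLB}

\noindent{\it Step 1: a circulant submodel.} We treat dimensions one and two together. Let $n=\lfloor(N-1)/2\rfloor$, and let $\Theta_1,\dots,\Theta_n$ be Hermitian matrices of norm at most one. Put $\Theta_{-j}=\overline{\Theta_j}$, and $\Theta_j=0$ for the remaining $j\in\Z_N$. The even kernel $W=2\Phi_{2N}-\Phi_N$ has Fourier coefficients equal to one at all lags $|h|\le N$, and $\sum_j|W(\omega-\omega_j)|\le CN$. Hence, for $x_0=(1+m)/2$ and a small constant $\zeta\in(0,1/2]$,
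\[
 f(\omega)=x_0\Big(I+\frac\zeta N\sum_{j\in\Z_N}\Theta_jW(\omega-\omega_j)\Big)
\]
is the spectral density of a real Gaussian process, and $mI\le f\le I$. Its autocovariances are $\gamma_h=N^{-1}\sum_jx_0(I+\zeta\Theta_j)e^{ih\omega_j}$ for $|h|<N$. So the covariance matrix is (block) circulant, and its eigenvalues are those of the matrices $x_0(I+\zeta\Theta_j)$. The transforms $Y_j=N^{-1/2}\sum_tX_te^{-it\omega_j}$, $1\le j\le n$, are independent circular complex Gaussian with covariances $x_0(I+\zeta\Theta_j)$. They form a sufficient statistic.

In dimension one, let the $\Theta_j$ be independent random signs. Each has a fixed positive expected posterior variance. This proves the claim $\sup_{\mathcal P_m}N^{-1}\E\|\hat\Gamma-\Gamma_N\|_F^2\ge c$ made in Section~\ref{sec2}.

\medskip\noindent{\it Step 2: dimension one.} Let $k=\lceil2\log_2N\rceil$. For $e\in\{0,1\}$, let $\pi_e$ be the law of $\cos((2J+e)\pi/k)$, with $J$ uniform on $\{1,\dots,k\}$. Both grids integrate trigonometric polynomials of degree less than $k$ exactly, so $\pi_0$ and $\pi_1$ share their first $k-1$ moments. For large $k$, $\pi_1$ gives mass at least $1/4$ to $[-1/2,1/2]$, and its atoms there have distance at least $c/k$ from the support of $\pi_0$. The images $\nu_e$ of $\pi_e$ under $\theta\mapsto x_0(1+\zeta\theta)$ thus satisfy $W_1(\nu_0,\nu_1)\ge c/k$.

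Draw the $\Theta_j$ independently from $\pi_e$. Then $\E_eW_1(\mu_N,\nu_e)\le CN^{-1/2}$. Given $\Theta_j$, the sufficient statistic $|Y_j|^2/x_0$ is exponential with mean $1+\zeta\Theta_j$. Let $l_\theta$ be its density with respect to the standard exponential law when $\Theta_j=\theta$. In $L^2$ of that law, direct integration gives $\langle l_\theta,l_{\theta'}\rangle=(1-\zeta^2\theta\theta')^{-1}$. Therefore,
\[
 \Big\|\int l_\theta\dd(\pi_0-\pi_1)(\theta)\Big\|^2=\sum_{r\ge k}\zeta^{2r}\Big(\int\theta^r\dd(\pi_0-\pi_1)(\theta)\Big)^2\le C\zeta^{2k}.
\]
The two marginal laws of $X$ are thus within $Cn\zeta^k\le C/N$ in total variation. For every estimator, the triangle inequality gives
\[
 \sum_{e=0}^1\E_eW_1(\hat\mu_N,\mu_N)\ge(1-C/N)\,W_1(\nu_0,\nu_1)-CN^{-1/2}\ge\frac c{\log N}.
\]

\medskip\noindent{\it Step 3: dimension two.} Under the first prior, the $\Theta_j$ are independent copies of $\xi I$, with $\xi$ uniform on $[-1,1]$. Under the second, they are independent copies of $2vv^*-I$, with $v$ uniform on the unit sphere of $\mathbb C^2$. For a unit vector $a$, the variable $|a^*v|^2$ is uniform on $[0,1]$. So $a^*\Theta_ja$ is uniform on $[-1,1]$ under both priors. The conditional characteristic function of $Y_j$ depends on $\Theta_j$ only through such a quadratic form. Hence the data have \emph{the same} marginal law under both priors.

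By the law of large numbers, however, $\mu_N$ converges in probability to the uniform law on $[x_0(1-\zeta),x_0(1+\zeta)]$ under the first prior, and to the uniform law on the two endpoints under the second. These limits are different, and so are their integrals of the strictly convex functions $x^2$ and $-\log x$. The triangle inequality, used as in Step 2, completes the proof.\hfill\qed

\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}}

\noindent{\it Step 1: the moments of $\Gamma_N$.} Take $U=I$, so that $|D(\omega)|\le C\sqrt N(1+N|\omega|)^{-1}$. For $H_{jl}$, put $r=\langle j-l\rangle$ and $s_n=\min(\langle n-j\rangle,\langle n-l\rangle)$. Then $\alpha_n\le C/(s_n\max(s_n,r))$, and so
\[
 \sum_n\alpha_n\le Cr^{-1}\log(1+r),\qquad\sum_n\alpha_n^{2/3}\le Cr^{-1/3}.
\]
By \eqref{type}, $H_{jl}$ has type $(C\beta(j-l),C\sqrt{r/N})$, where $\beta(n)=\langle n\rangle^{-1}\log(1+\langle n\rangle)$.

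For $k\ge2$, put $\theta=1/(3k-3)$ and $b=1/(1-\theta)$. From $\log(1+r)\le Cr^{\theta/2}/\theta$ and $b(1-\theta/2)\ge1+\theta/2$, we obtain $\|\beta\|_{\ell^b}\le C\theta^{-2}$. The sequence $\langle n\rangle^{1/2}\beta(n)$ is bounded in $\ell^3$. The inequalities of H\"older and Young on $\Z_N$ thus give
\[
 \sum_{n_1+\dots+n_k=0}\ \max_i\langle n_i\rangle^{1/2}\prod_{i=1}^k\beta(n_i)\le Ck\|\beta^{*(k-1)}\|_{\ell^{3/2}}\le Ck\|\beta\|_{\ell^b}^{k-1}\le(Ck^2)^k .
\]
For $k=1$, the final bound is trivial. Now apply Lemma~\ref{lem2} to each term of \eqref{cycle}. Part (b) gives the first claim of Theorem~\ref{thm3}. Part (a) gives, under four moments only, an estimator of $M_{k,N}$ with error at most $(Ck^2)^kN^{-c_0/2}$.

\medskip\noindent{\it Step 2: the log-determinant.} On $[m,1]$, the polynomial $-\sum_{n=1}^k(1-x)^n/n$ is within $(1-m)^k/m$ of $\log x$. The absolute values of its coefficients sum to at most $2^{k+1}$. Inserting the moment estimators, we obtain $\hat\ell_N$ with error at most
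\[
 (1-m)^k/m+(Ck^2)^kN^{-c_0/2}.
\]
For $k=\lfloor c_0\log N/(12\log\log N)\rfloor$, the second term is at most $N^{-c_0/4}$. This proves \eqref{logdet}.

\medskip\noindent{\it Step 3: the coefficient $R^2_{q,N}$.} On $\mathcal P_0$, the vector $X$ is the image of $(\varepsilon_s)$ under a linear map of norm at most one. The variance formula for quadratic forms in independent variables therefore gives
\begin{equation}\label{quad}
 \Var(X^\top SX)\le C\|S\|_F^2
\end{equation}
for every real matrix $S$. Let $\hat\gamma_h=N^{-1}\sum_{t\le N-|h|}X_tX_{t+|h|}$, with mean $\bar\gamma_h=(1-|h|/N)\gamma_h$. By \eqref{quad}, $\Var\hat\gamma_h\le C/N$. With all sums taken over $|h|\le q$,
\[
 \sum\hat\gamma_h^2-\sum\bar\gamma_h\gamma_h=2\sum\bar\gamma_h(\hat\gamma_h-\bar\gamma_h)+\sum(\hat\gamma_h-\bar\gamma_h)^2+\sum\bar\gamma_h(\bar\gamma_h-\gamma_h).
\]
By \eqref{quad} and $\sum_h\gamma_h^2\le1$, the three terms have mean absolute values $O(N^{-1/2})$, $O((q+1)/N)$ and $O(q/N)$. Let $\hat R^2_q$ be $\sum\hat\gamma_h^2/\re\hat M_2$, truncated to $[0,1]$, and zero if the denominator vanishes. Its absolute error is at most $2/M_{2,N}\le2/\gamma_0^2$ times the sum of the absolute errors of numerator and denominator. This proves Theorem~\ref{thm3}.

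\medskip\noindent{\it Step 4: the coefficient $\rho^2_{q,N}$.} Write $\mathcal E(S)=N^{-1}(X^\top SX-\tr(S\Gamma_N))$. The sets $\mathcal M_q$ are nested, so
\[
 \max_{q\le Q}|\hat\rho^2_q-\rho^2_{q,N}|\le|\hat\ell_N-\ell_N|+\sup_{g\in\mathcal M_Q}|\mathcal E(T_N(g)^{-1})| .
\]
Let $P(x)=\sum_{n=0}^r(1-x)^n$ with $r\ge1$, and decompose
\[
 T_N(g)^{-1}=\big[T_N(g)^{-1}-P(T_N(g))\big]+\big[P(T_N(g))-T_N(P(g))\big]+T_N(P(g)).
\]
We bound the contribution of each matrix to the expected supremum.

The first matrix has norm at most $(1-m)^r/m$ and contributes $O((1-m)^r)$. The second has norm at most $2/m$. Since $T_N(g)$ has bandwidth $Q$, the rows and columns of the second matrix with index in $(Qr,N-Qr]$ vanish. It thus contributes $O(Qr/N)$. Finally, $P(g)$ is a trigonometric polynomial of degree at most $Qr$ with $L^2$-norm at most $1/m$. By the Cauchy--Schwarz inequality,
\[
 \E\sup_g|\mathcal E(T_N(P(g)))|\le\frac1m\Big(\sum_{|h|\le Qr,\ |h|<N}\Var\hat\gamma_h\Big)^{1/2}\le C\sqrt{Qr/N}.
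\]
The choice $r=\lceil m^{-1}\log(N/Q)\rceil$, for which $Qr/N\le C$, yields \eqref{fit}.\hfill\qed

\end{document}
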